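# The Price of Privately Releasing Contingency Tables of Growing Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Kasiviswanathan, Rudelson, Smith and Ullman (STOC 2010) proved lower bounds on the noise needed to publish all $k$-attribute marginal tables of a database with $n$ rows and $d$ binary attributes. When $k$ grows, their bounds can lose factors exponential in $k$. Later theory for general queries still leaves a factor polynomial in $d$. We determine how far the bounds can be raised.

We measure error by the expected sum of squared errors in a table, averaged over the tables. The answers involve one explicit function $R=R_{d,k}$, which satisfies $R(m)=\Theta(m)$ up to $m=\binom{d}{\lceil k/2\rceil}$ and is eventually constant.

- Under $(\epsilon,\delta)$-differential privacy with $\epsilon\le1$ and $0<\delta\le(\epsilon/10d)^2$, the optimal error for all $n$ and all $1\le k\le d$ is $\min\{n^2,\epsilon^{-2}R(\epsilon n\sqrt{d/k})\}$, up to a factor $O(\log^{5/2}(nd/\delta))$. The upper bound uses a new algorithm, which is not computationally efficient.
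- Under $\rho$-zero-concentrated differential privacy with $\rho\le1$ and $k\le d^{0.99}$, the optimal error is $\min\{n^2,\rho^{-1}R(n\sqrt{\rho d})\}$, up to absolute constants. We also find the exact leading constant when $k\to\infty$, $n\gg\sqrt{d/\rho}$, and neighboring databases differ by the insertion of a row.
- For fixed $\epsilon>0$ and $0<\delta<1$, the optimal error is $\Theta_{\epsilon,\delta}(R(n))$ for all $n$ and all $1\le k\le d$.

## 1 Introduction

A marginal table on $k$ binary attributes has $2^k$ cells, each counting the individuals who show one pattern on those attributes. Such tables can disclose individual records, so a curator must perturb them. We ask how much perturbation is unavoidable when all $\binom dk$ tables are published together.

Kasiviswanathan, Rudelson, Smith and Ullman [10], henceforth KRSU, gave the first general lower bounds for this problem. For $\delta\le\epsilon/2$, their Theorem 4.21 shows that $(\epsilon,\delta)$-differential privacy forces a squared error per table of order at least
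$$2^{-k}\min\left\{\frac{n}{\epsilon\log\binom dk},\ \frac{\binom dk}{\epsilon^2}\right\}.\tag{1}$$
The case of constant $k$ has since been settled up to logarithms [4, 6]. In this paper $k$ is a free parameter.

### 1.1 Our Contributions

Let $\mathcal E_{\epsilon,\delta}$ be the least error that an $(\epsilon,\delta)$-differentially private algorithm can guarantee on all databases with at most $n$ rows. Let $\mathcal E_\rho$ be the same quantity for $\rho$-zero-concentrated differential privacy ($\rho$-zCDP). Error is counted per table, so the mean squared error of a cell is $2^{-k}\mathcal E$.

For $0\le j\le k$ put $p_j=2^{-k}\binom kj$ and $N_j=\binom dj$. Define
$$R(m)=\max\left\{\Big(\sum_{j=0}^k\sqrt{p_jm_j}\Big)^2:\ 0\le m_j\le N_j,\ \ \sum_j m_j\le m\right\}.$$
Up to its logarithm, (1) is what the single term $j=k$ contributes to $\epsilon^{-2}R(\epsilon n)$.

| Privacy guarantee | Orders | Lower bound on error | Attained up to a factor |
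|---|---|---|---|
| Fixed $\epsilon>0$, $0<\delta<1$ | $k\le d$ | $\Omega_{\epsilon,\delta}(R(n))$ | $O_{\epsilon,\delta}(1)$ |
| $\epsilon\le1$, $0<\delta\le(\epsilon/10d)^2$ | $k\le d$ | $\Omega(\min\{n^2,\epsilon^{-2}R(\epsilon n\sqrt{d/k})\})$ | $O(\log^{5/2}(nd/\delta))$ |
| $\rho$-zCDP, $\rho\le1$ | $k\le d^{0.99}$ | $\Omega(\min\{n^2,\rho^{-1}R(n\sqrt{\rho d})\})$ | $O(1)$ |

*Table 1: Squared error per table. Every row holds for all $n$.*

**(1) Lower bounds for differential privacy.** The first two rows are Theorems 2.2 and 2.5. We use most of the attributes to assign addresses from a random linear code. About $d/k$ further attributes hold a hard instance of one-way marginals at each address. The errors forced at different addresses add, even when the matrix relating addresses to tables is badly conditioned.

**(2) Lower bounds for concentrated privacy.** The last row is Theorem 3.4. The hard database consists of repeated copies of uniformly random rows, so all $d$ attributes are secret. We show that a fresh sample from the posterior distribution is almost uncorrelated with the true database at high Fourier levels.

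This argument is sharp in the constant. Suppose $k\to\infty$, $k\le d^{0.99}$, $\rho\le1$ and $n\sqrt{\rho/d}\to\infty$. With insertion of a row as the neighbor relation, Theorem 3.5 gives
$$\mathcal E_\rho=n\sqrt{\frac{d\ln2}{\rho}}\left(\Pr\left[\binom dJ>n\sqrt{\rho d}\right]+o(1)\right),\qquad J\sim\mathrm{Bin}(k,\tfrac12).\tag{2}$$

**(3) A limit to further improvement.** One might expect the second row to improve by replacing $d/k$ with $d$. In general it does not. Appendix B gives an $(\epsilon,\delta)$-private algorithm with error $\epsilon^{-1}n\sqrt{d/k}$, up to logarithmic factors.

### 1.2 Significance of the Lower Bounds

**How far (1) can be raised.** Take $\epsilon,\delta$ as in the second row. When $d/k\le\epsilon n\sqrt{d/k}\le\binom d{\lceil k/2\rceil}$, our bound exceeds (1) by a factor $\Omega(2^k\sqrt{d/k})$. In that range the error is $\Omega(n)$, so it is at least of the order of the sampling error.

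**Higher order can be cheaper.** Let $k=d^\gamma$ for a fixed $0<\gamma\le0.99$. Keep the hypotheses of the second row, let $n$ and $1/\delta$ be polynomial in $d$, and let $n\ge\sqrt d/\epsilon$. Then $\mathcal E_{\epsilon,\delta}=\widetilde\Theta(n\sqrt{d/k}/\epsilon)$, whereas $\mathcal E_\rho=\Theta(n\sqrt d/\epsilon)$ at $\rho=\epsilon^2$. So every $\epsilon^2$-zCDP algorithm is polynomially suboptimal for approximate privacy. This includes Gaussian noise followed by arbitrary post-processing.

**Absolute error.** Corollary 3.6 treats the $\ell_1$ error of a table under zCDP. Within the range stated there, error $\alpha n$ corresponds to $n=\Theta(2^k\sqrt{d/\rho}/\alpha^2)$, with no logarithmic factors.

We do not determine the logarithms in the second row. If $n$ is exponential in $k$, they are polynomial in $k$.

### 1.3 Known Bounds

The Fourier description of marginals is due to Barak et al. [1]. The best Gaussian factorization mechanisms for marginals are known exactly [12, 20], and factorization is near-optimal for sufficiently large $n$ [8]. These results concern the range in which $R$ is constant.

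For arbitrary $n$, the closest results are those of Nikolov, Talwar and Zhang [15] and Nikolov [14]. They introduced the mechanisms of Appendix A, and $R$ is a special case of the spectral functional in [14]. Their theory captures the exponential dependence on $k$. Its approximation ratio, however, grows with the logarithm of the universe size. For marginals this leaves a factor $\sqrt d$, times logarithms, in the squared error. Table 1 resolves that factor, with a different answer in each row.

Bun, Ullman and Vadhan [4] combined fingerprinting codes with reconstruction to obtain nearly tight bounds for constant $k$. They also treat growing $k$ under worst-case cell error, a different measure from ours. Lyu and Talwar [13] sharpened the bounds for worst-case and random query families. The general zCDP bounds of [2] leave a gap polynomial in the inverse accuracy. We do not treat pure privacy; see [9] for recent progress.

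Several of our ingredients are borrowed.

- Section 2 combines the composition idea of [4] with the directional variance bounds of [10, 8]. Lemma 2.3 is essentially due to Steinke and Ullman [18, 19], and we prove it for completeness.
- Overlaps with posterior samples are a standard tool in high-dimensional estimation; see [16]. The constant in (2) parallels the minimax risk over $\ell_1$ balls [5].
- The new algorithm draws on locality-sensitive hashing for private clustering [17] and on list recovery for private heavy hitters [21].

### 1.4 Preliminaries

Rows lie in $\{\pm1\}^d$. Two databases are neighbors if one is obtained from the other by inserting a row. The letters $c,C$ denote positive absolute constants.

An algorithm is $(\epsilon,\delta)$-differentially private if its output laws on any two neighbors satisfy $P(E)\le e^\epsilon P_0(E)+\delta$ for all events $E$. It is $\rho$-zCDP if their Rényi divergences satisfy $D_\alpha(P\|P_0)\le\alpha\rho$ for all $\alpha>1$.

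We use the following facts from [3]. Suppose a row changes coordinate $i$ by at most $\Delta_i$. Then independent Gaussian noise of variances $\sigma_i^2$ gives $\rho=\sum_i\Delta_i^2/2\sigma_i^2$. The parameters $\rho$ add under composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-privacy.

For databases $g$ steps apart, group privacy gives, under the two definitions respectively,
$$P(E)\le e^{g\epsilon}P_0(E)+ge^{g\epsilon}\delta,\qquad P(E)\le\big(e^{\alpha\rho g^2}P_0(E)\big)^{1-1/\alpha}.\tag{3}$$
Both right sides are concave in $P_0(E)$. Hence (3) survives averaging over a random pair of databases and an event that depends on them.

KRSU fix the number of rows and let neighbors differ by a replacement. Table 1 holds under that convention too. For the upper bounds, a replacement is two steps. For the lower bounds, pad the database with a fixed row, and overwrite by that row wherever we delete. The one place that needs more care is treated in Theorem 2.2.

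**Fourier form.** Write $\chi_S(x)=\prod_{i\in S}x_i$ and $\lambda_j=p_j/N_j$, with $\lambda_j=0$ for $j>k$. Put
$$\phi(x)=\big(\sqrt{\lambda_{|S|}}\,\chi_S(x)\big)_S,\qquad F(D)=\sum_{x\in D}\phi(x).$$
We call the coordinates with $|S|=j$ *level $j$*.

Apply the normalized Hadamard transform to each table. A set $S$ of size $j$ lies in a fraction $\binom kj/N_j$ of the tables, and in each of them a row $x$ contributes the coefficient $2^{-k/2}\chi_S(x)$. So the vector of all tables, divided by $\sqrt{N_k}$, is an isometric image of $F(D)$. Projecting an estimate onto the span of the true answers cannot increase its error. We may therefore take the error to be $\mathbb E\|\hat F-F(D)\|^2$.

Also, $\langle\phi(x),\phi(y)\rangle$ is the fraction of tables in which $x$ and $y$ share a cell. With $d_H$ denoting Hamming distance,
$$\|\phi(x)\|=1,\qquad 0\le\langle\phi(x),\phi(y)\rangle\le e^{-k\,d_H(x,y)/d}.\tag{4}$$
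In particular, the constant output $0$ has error at most $n^2$.

**Lemma 1.1 (Properties of $R$).**

(a) *$R$ is nondecreasing, $R(m)/m$ is nonincreasing, and $R(m)\le m$.*

(b) *$R(m)=m$ for $m\le2^k$, and $R(m)\ge m/4$ for $m\le N_{\lceil k/2\rceil}$.*

(c) *Some feasible $(m_j)$ supported on $j\ge k/2$ has $\sum_j\sqrt{p_jm_j}\ge\frac12\sqrt{R(m)}$.*

(d) *For some set $\mathcal J$ of levels, the quantities $A=\sum_{j\in\mathcal J}\sqrt{p_jN_j}$ and $T=\sum_{j\notin\mathcal J}p_j$ satisfy $A^2\le R(m)$ and $mT\le R(m)$.*

*Proof.* Part (a) follows by rescaling $(m_j)$ and by Cauchy–Schwarz.

For (b), the ratio $N_j/p_j=2^k\prod_{i<j}\frac{d-i}{k-i}$ is nondecreasing in $j$. Take $m_j=mp_j$, on all levels in the first case and on the levels $j\ge k/2$ in the second.

For (c), if $j\ge k/2$ then $p_j=p_{k-j}$ and $N_j\ge N_{k-j}$. Replace an optimal sequence by $\max\{m_j,m_{k-j}\}$ on these levels and by zero elsewhere.

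For (d), if $m\ge\sum_jN_j$, take all levels. Otherwise choose $\nu>0$ so that $m_j=\min\{N_j,p_j/\nu\}$ sums to $m$, and let $\mathcal J=\{j:m_j=N_j\}$. Then
$$\sqrt{R(m)}\ge A+T/\sqrt\nu\ge m\sqrt\nu.$$
Hence $A^2\le R(m)$ and $mT=(m\sqrt\nu)(T/\sqrt\nu)\le R(m)$. □

### 1.5 Organization of the Paper

Section 2 treats $(\epsilon,\delta)$-privacy and Section 3 treats zCDP. The matching algorithms are in Appendices A and B.

## 2 Lower Bounds on Noise for Differential Privacy

We first construct addresses, together with test directions in which errors add. Hiding one bit at each address settles the case of fixed privacy parameters. Hiding an instance of one-way marginals at each address gives the bound for small $\delta$.

### 2.1 Choosing the Addresses

**Lemma 2.1.** *Let $r$ be a power of two. For $S\subseteq[d']$ let $\mu_S\ge0$ and $w_S\in[0,1]$, with $\sum_Sw_S\le r$. Put $\varphi(y)=(\sqrt{\mu_S}\chi_S(y))_S$. There are points $y_1,\dots,y_r\in\{\pm1\}^{d'}$, vectors $v_1,\dots,v_r$ supported where $w_S>0$, and a number $B\ge0$ such that, for every vector $e$ and index $a$,*
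$$\sum_{b=1}^r\langle v_b,e\rangle^2\le\|e\|^2,\qquad\langle v_a,\varphi(y_a)\rangle=B,\qquad rB^2\ge\frac12\Big(\sum_S\sqrt{w_S\mu_S}\Big)^2.$$

*Proof.* Index the addresses by $a\in\mathbb F_2^{\log_2r}$. Choose $\xi_1,\dots,\xi_{d'}$ independently and uniformly from this space, and put $\xi(S)=\sum_{i\in S}\xi_i$. Let $y_a=((-1)^{a\cdot\xi_i})_i$, so that $\chi_S(y_a)=(-1)^{a\cdot\xi(S)}$.

Let $W_S$ be the sum of $w_{S'}$ over all $S'$ with $\xi(S')=\xi(S)$. Distinct sets collide with probability $1/r$, so $\mathbb EW_S\le2$. For $w_S>0$ define
$$v_a(S)=\sqrt{\frac{w_S}{rW_S}}\,\chi_S(y_a).$$
Parseval's identity and Cauchy–Schwarz give
$$\sum_a\langle v_a,e\rangle^2=\sum_{\zeta}\Big(\sum_{S:\,\xi(S)=\zeta}\sqrt{w_S/W_S}\;e_S\Big)^2\le\|e\|^2.$$
The number $B=\langle v_a,\varphi(y_a)\rangle=r^{-1/2}\sum_S\sqrt{w_S\mu_S/W_S}$ does not depend on $a$. By Jensen's inequality $\mathbb EW_S^{-1/2}\ge2^{-1/2}$, so some choice of the $\xi_i$ gives the last claim. □

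### 2.2 Fixed Privacy Parameters

**Theorem 2.2.** *Fix $\epsilon>0$ and $0<\delta<1$. For all $n\ge1$ and $1\le k\le d$, we have $\mathcal E_{\epsilon,\delta}=\Theta_{\epsilon,\delta}(R(n))$.*

*Proof.* The upper bound is Proposition A.2(b). Let $r$ be the largest power of two not exceeding $n$. Take $(m_j)$ from Lemma 1.1(c) with $m=r$, and apply Lemma 2.1 to $\phi$ with $w_S=m_{|S|}/N_{|S|}$. Then $rB^2\ge R(r)/8\ge R(n)/16$.

Draw independent fair bits $b_a$, and include the row $y_a$ exactly when $b_a=1$. Write $e=\hat F-F$. From the output and the other bits, an observer can compute $b_a+\langle v_a,e\rangle/B$. By privacy, rounding this number gives the wrong bit with probability at least $(1-\delta)/(1+e^\epsilon)$. Hence
$$\mathbb E\langle v_a,e\rangle^2\ge\frac{1-\delta}{4(1+e^\epsilon)}\,B^2.$$
Summing over $a$ proves the theorem.

Under the replacement convention, put a fixed row $x_0$ in place of each absent row. This changes $B$ to $B_a=B-\langle v_a,\phi(x_0)\rangle$. Since $w_\emptyset=0$, a uniformly random $x_0$ gives $\mathbb EB_a=B$. So some $x_0$ has $\sum_aB_a^2\ge rB^2$. □

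### 2.3 A Single Address

Put $q=\lceil d/2k\rceil$, so that $q\le d/k$. We treat two settings at once.

- **(A)** $(\epsilon,\delta)$-privacy with $\epsilon\le1$ and $0<\delta\le(\epsilon/10d)^2$. Here $\ell=\min\{\ln(1/\delta),q\}$.
- **(B)** $\rho$-zCDP with $\rho\le1$. Here $\epsilon=\sqrt\rho$ and $\ell=1$.

Define
$$g_0=\Big\lceil\frac{\ell}{1000\epsilon}\Big\rceil,\qquad u_0=\max\Big\{1,\Big\lfloor\frac{\sqrt{q/\ell}}{20}\Big\rfloor\Big\},\qquad\beta=2+\frac{\ell}{1000}.$$
Then $u_0g_0=\Theta(\sqrt{q\ell}/\epsilon)$. For databases $g\le g_0$ steps apart, (3) implies
$$P(E)\le e^\beta\sqrt{P_0(E)}+\frac1{4d}.\tag{5}$$
In setting (A) this uses $ge^{g\epsilon}\delta\le e^{2g\epsilon}\delta/\epsilon\le e^2\delta^{0.998}/\epsilon\le1/4d$. In setting (B) take $\alpha=2$.

**Lemma 2.3.** *Let $1\le u\le u_0$ and $1\le g\le g_0$ be integers. Draw $\theta$ uniformly from $[-1,1]^q$. Given $\theta$, draw $z_1,\dots,z_u\in\{\pm1\}^q$ with independent entries and mean $\theta$. Form a database with $g$ copies of each $z_i$, and let $Z=g\sum_iz_i$. In either setting, every private estimate $\hat Z$ satisfies $\mathbb E\|\hat Z-Z\|^2\ge cq(ug)^2$.*

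*Proof.* Suppose first that $q<1000$. Then $u=1$ and $\beta\le3$. If the copies of $z_1$ are deleted from the input, the event $\hat Z_lz_{1,l}\le0$ has probability at least $1/2$. By (5), with the two laws exchanged, it has probability at least $e^{-6}/16$ on the true input. This gives the claim.

Now let $q\ge1000$. Put $W=\sum_iz_i$, and let $\hat W$ be its conditional mean given the output. The uniform prior gives
$$\mathbb E\|W\|^2=\frac{qu(u+2)}3,\qquad\mathbb E[\theta\mid z_1,\dots,z_u]=\frac W{u+2}.$$
It suffices to show that $\mathbb E\|\hat W\|^2\le\frac12\mathbb E\|W\|^2$. Suppose otherwise, and put $Y_i=\langle\hat W/u,z_i-\theta\rangle$. Then
$$\sum_i\mathbb EY_i=\frac{2}{u(u+2)}\,\mathbb E\|\hat W\|^2>\frac q3.\tag{6}$$

The entries of $\hat W/u$ lie in $[-1,1]$, so $Y_i\le2q$. If the copies of $z_i$ are deleted from the input, the output is independent of $z_i$ given $\theta$. Hoeffding's inequality then gives $P_0(Y_i>y)\le e^{-y^2/2q}$. By (5),
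$$\mathbb EY_i\le\int_0^\infty\min\{1,e^{\beta-y^2/4q}\}\,dy+\frac{2q}{4d}\le2\sqrt{q\beta}+\frac52\sqrt q\le\sqrt q\Big(6+\frac{\sqrt\ell}{10}\Big).$$
This contradicts (6) if $u\le\sqrt{q/\ell}/20$. It also contradicts (6) if $u=1$, because $\ell\le q$ and $q\ge1000$. □

### 2.4 Combining the Addresses

**Proposition 2.4.** *In settings (A) and (B), for all $n\ge1$ and $1\le k\le d$, every private algorithm has worst-case error at least*
$$c\min\left\{n^2,\ \frac{\ell}{\epsilon^2}R\big(\epsilon n\sqrt{q/\ell}\big)\right\}.$$

*Proof.* Split the attributes into $d-q$ address attributes and $q$ secret attributes. For $k/2\le j\le k$, the fraction of $j$-sets that contain exactly one secret attribute is
$$\frac{q\binom{d-q}{j-1}}{N_j}=\frac{qj}{d}\cdot\frac{\binom{d-q}{j-1}}{\binom{d-1}{j-1}}\in\Big[\frac18,1\Big].\tag{7}$$
Indeed, $qj/d\ge1/4$, and a union bound shows that the last ratio is at least $1-(q-1)k/d\ge1/2$.

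Let $r$ be a power of two, and take $(m_j)$ from Lemma 1.1(c) with $m=rq$. For a set $S$ of $j-1$ address attributes, put $\mu_S=\lambda_j$ and $w_S=m_j/N_j$. By (7), $\sum_Sw_S\le r$ and $\sum_S\sqrt{w_S\mu_S}\ge\sqrt{R(rq)}/16q$. Lemma 2.1 therefore gives addresses with
$$rB^2\ge\frac{R(rq)}{512q^2}.$$

At each address $y_a$ place an independent copy of the database of Lemma 2.3. Let $t=ug$ be its size and $Z_a$ its sum. For a secret attribute $l$, the coordinates of $F$ indexed by the sets $S\cup\{l\}$ form the vector $\sum_aZ_{a,l}\varphi(y_a)$. Let $e^{(l)}$ be the error in these coordinates.

Condition on the rows at all indices other than $a$. From the output one can then compute
$$\hat Z_{a,l}=Z_{a,l}+\langle v_a,e^{(l)}\rangle/B,$$
and this is a private estimate of $Z_a$. The vectors $e^{(l)}$ occupy disjoint sets of coordinates. So whenever $rt\le n$, Lemmas 2.1 and 2.3 give
$$\mathbb E\|\hat F-F\|^2\ge\sum_{a,l}\mathbb E\langle v_a,e^{(l)}\rangle^2\ge c\,rB^2qt^2\ge c'\,\frac{t^2}{q}R(rq).$$

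If $n\ge u_0g_0$, take $t=u_0g_0$ and the largest admissible $r$. Then $t^2/q=\Theta(\ell/\epsilon^2)$ and $rq=\Theta(\epsilon n\sqrt{q/\ell})$, and Lemma 1.1(a) finishes the proof.

Otherwise take $r=1$, $g=\min\{n,g_0\}$ and $u=\lfloor n/g\rfloor$, so that $t\ge n/2$. Since $q\le d/k\le N_{\lceil k/2\rceil}$, we have $R(q)\ge q/4$. The error is then $\Omega(n^2)$. □

**Theorem 2.5.** *Let $n\ge1$, $1\le k\le d$, $0<\epsilon\le1$ and $0<\delta\le(\epsilon/10d)^2$.*

(a) *With $M=\min\{n^2,\epsilon^{-2}R(\epsilon n\sqrt{d/k})\}$,*
$$cM\le\mathcal E_{\epsilon,\delta}\le C\ln^{5/2}(nd/\delta)\,M.$$

(b) *Suppose $L=\ln(1/\delta)\le d/k$. With $M'=\min\{n^2,L\epsilon^{-2}R(\epsilon n\sqrt{d/(kL)})\}$,*
$$cM'\le\mathcal E_{\epsilon,\delta}\le C\sqrt k\,M'.$$
*The factor $\sqrt k$ can be omitted once the argument of $R$ is at least $\sum_jN_j$.*

*Proof.* The lower bounds follow from Proposition 2.4 and Lemma 1.1(a). Proposition A.2(a), with $\rho=c\epsilon^2/L$, gives
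$$\mathcal E_{\epsilon,\delta}\le CL\epsilon^{-2}R\big(\epsilon n\sqrt{d/L}\big).\tag{8}$$
This proves (b), since $R$ is constant from $\sum_jN_j$ onward.

For (a), let $m=\epsilon n\sqrt{d/k}$. If $m\le2^k$, then $R(m)=m$ and Proposition B.1 applies. If $m>2^k$, then $k=O(\ln(nd))$, and the right side of (8) is at most $CL\sqrt k\,\epsilon^{-2}R(m)$. □

## 3 Lower Bounds on Noise for Concentrated Privacy

Section 2 keeps only about $d/k$ attributes secret, so that a constant fraction of the Fourier coefficients depend linearly on the secret. We now keep the whole row secret. In place of linearity we use a tail bound for correlations between random rows.

Throughout this section $k\le d^{0.99}$ and $\rho\le1$. For $z\in\{\pm1\}^d$ write
$$s=s(z)=\frac1d\sum_iz_i,\qquad Q_j(z)=\frac1{N_j}\sum_{|S|=j}\chi_S(z).$$
For $j\ge1$ and uniform $z$, we have $\mathbb EQ_j=0$ and $\mathbb EQ_j^2=1/N_j$.

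### 3.1 A Tail Bound

**Lemma 3.1.** *For $1\le j\le d/2$,*
$$|Q_j(z)|\le\big(e(|s|+\sqrt{j/d})\big)^j\qquad\text{and}\qquad|Q_j(z)|\le ej\,e^{-j(1-|s|-3j/d)}.$$

*Proof.* The number $N_jQ_j(z)$ is the coefficient of $w^j$ in $\prod_i(1+z_iw)$. On the circle $|w|=b$ we have $|1+z_iw|^2\le\exp(2z_i\operatorname{Re}w+b^2)$. Cauchy's estimate gives
$$N_j|Q_j(z)|\le b^{-j}\exp(d|s|b+db^2/2).$$
For the first bound, take $b=j/(d|s|+\sqrt{jd})$. The exponent is then at most $j$, and $N_j\ge(d/j)^j$. For the second, take $b=j/d$ and use
$$N_j\ge\frac{(d-j)^j}{j!}\ge\frac{(ed/j)^je^{-2j^2/d}}{ej}.\qquad\square$$

**Lemma 3.2.** *Fix $0<\eta<1$ and $0<\kappa<\ln2$. There is $j_0\ge3$ such that the following holds for all large $d$. If $j_0\le j\le d^{0.99}$ and $N_j\ge8rd/\eta^2$, then independent uniform points $z_1,\dots,z_r$ satisfy*
$$\Pr\Big[\sum_aQ_j(z_a)>\eta\Big]\le e^{-\kappa d}.$$
*One may take $j_0=3$ when $\kappa$ is small enough in terms of $\eta$.*

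*Proof.* Chernoff's bound gives $\Pr[|s|>s_1]\le2e^{-dI(s_1)}$, where $I$ is positive on $(0,1)$ and tends to $\ln2$ at $1$. Choose $s_1<1$ with $I(s_1)>\kappa$. Put $s_*=\eta/(8(2e)^3)$. If $\kappa<I(s_*)$, choose $s_1=s_*$.

Put $s_0=\sqrt{8j\ln d/d}$, which tends to zero. We claim that, for large $d$,
$$|Q_j|\le\eta/d\ \text{ if }|s|\le s_0,\qquad|Q_j|\le\eta s^2/8\ \text{ if }s_0<|s|\le s_1.\tag{9}$$
We apply Lemma 3.1 in three ranges.

- If $|s|\le s_0$, then $|Q_j|\le(32e^2j\ln d/d)^{j/2}$. This is $O((\ln d/d)^{3/2})$ for $3\le j\le300$, and at most $d^{-1.35}$ for $300<j\le d^{0.99}$.
- If $s_0<|s|\le s_*$, then $|Q_j|\le(2e|s|)^3\le\eta s^2/8$.
- If $s_*<|s|\le s_1$, then $|Q_j|\le ej\,e^{-j(1-s_1)/2}$. This is at most $\eta s_*^2/8$ once $j_0$ is large. The range is empty when $s_1=s_*$.

Let $\omega=d/\eta$ and $\tilde Q=Q_j\mathbf 1\{|s|\le s_1\}$. The polynomial $1+v+v^2$ is positive everywhere and is at least $e^v$ for $|v|\le1$. So (9) gives
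$$\mathbb Ee^{\omega\tilde Q}\le\mathbb E(1+\omega Q_j+\omega^2Q_j^2)+e^{-ds_0^2/8}\,\mathbb Ee^{ds^2/4}\le1+\frac{\omega^2}{N_j}+\sqrt2\,d^{-j}\le1+\frac{2\omega^2}{N_j}.$$
Therefore
$$\Pr\Big[\sum_aQ_j(z_a)>\eta\Big]\le2re^{-dI(s_1)}+\exp\Big(-d+\frac{2rd^2}{\eta^2N_j}\Big)\le2re^{-dI(s_1)}+e^{-3d/4}.$$
Finally, $r\le N_j=e^{o(d)}$ and $\kappa<\ln2<3/4$. □

### 3.2 Databases of Repeated Random Rows

**Proposition 3.3.** *Fix $0<\eta<1/2$ and $0<\kappa<\ln2$. There is $j_0\ge3$, equal to $3$ when $\kappa$ is small enough in terms of $\eta$, such that the following holds for all large $d$. Let the database consist of $t$ copies of each of $r$ independent uniform rows, where $\rho t^2\le\kappa d$. Then every $\rho$-zCDP algorithm has expected error at least*
$$(1-2\eta)\,rt^2\sum_{j\ge j_0:\ N_j\ge8rd/\eta^2}p_j.$$

*Proof.* Choose $\kappa<\kappa'<\kappa''<\min\{2\kappa,\ln2\}$, and take $j_0$ from Lemma 3.2 for $\kappa''$. Fix a level $j$ that appears in the sum.

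Let $x=(x_1,\dots,x_r)$ be the random rows. Level $j$ of $F$ equals $t\sqrt{p_j}\,V(x)$, where
$$V(x)=N_j^{-1/2}\Big(\sum_a\chi_S(x_a)\Big)_{|S|=j},\qquad\mathbb E\|V(x)\|^2=r.$$

Given the output, draw $x'$ from the posterior law of $x$, using fresh randomness. This is post-processing, and the marginal law of $x'$ is uniform. The least mean squared error for estimating $V(x)$ from the output is
$$r-\mathbb E\langle V(x),V(x')\rangle=r-\sum_a\mathbb Ef_{x'}(x_a),\qquad f_{x'}(y)=\sum_bQ_j(x'_by).$$
Here $x'_by$ is the coordinatewise product. It suffices to show that $\mathbb Ef_{x'}(x_a)\le2\eta$ for each $a$.

Call $x'$ *good* if a uniform $y$ satisfies $f_{x'}(y)>\eta$ with probability at most $e^{-\kappa'd}$. By Lemma 3.2 and Markov's inequality, $x'$ is good except with probability $e^{-(\kappa''-\kappa')d}$.

Let $E_a$ be the event that $x'$ is good and $f_{x'}(x_a)>\eta$. Delete the $t$ copies of $x_a$ from the input, and produce $x'$ from the output by the same rule as before. Now $x'$ is independent of $x_a$, so $P_0(E_a)\le e^{-\kappa'd}$. Apply (3) with a fixed $\alpha\in(1,\kappa'/\kappa)$. On the true input,
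$$P(E_a)\le e^{-(1-1/\alpha)(\kappa'-\alpha\kappa)d}.$$
Thus $f_{x'}(x_a)\le\eta$ except with probability exponentially small in $d$. Always $f_{x'}(x_a)\le r=e^{o(d)}$. So its expectation is at most $2\eta$ for large $d$. □

### 3.3 The Order of the Error

We use the following fact repeatedly. For large $d$ and $j<k$,
$$N_{j+1}/N_j\ge d^{0.01}/2.\tag{10}$$

**Theorem 3.4.** *For all $n\ge1$, $1\le k\le d^{0.99}$ and $0<\rho\le1$,*
$$\mathcal E_\rho=\Theta\big(\min\{n^2,\ \rho^{-1}R(n\sqrt{\rho d})\}\big),$$
*with absolute implied constants.*

*Proof.* The upper bound is Proposition A.2(a). Put $m=n\sqrt{\rho d}$. Proposition 2.4 gives
$$\mathcal E_\rho\ge c\min\{n^2,\ \rho^{-1}R(m/\sqrt k)\}.\tag{11}$$
This suffices if $k$ or $d$ is bounded. So assume that $k\ge6$ and that $d$ is large.

Use Proposition 3.3 with $\eta=1/4$ and a constant $\kappa$ for which $j_0=3$. Put $t_1=\lfloor\sqrt{\kappa d/\rho}\rfloor$. Every level $3\le j\le k$ has $N_j\ge256d$.

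If $m\le256d$, then $r=1$ and $t=\min\{n,t_1\}$ give error $\Omega(n^2)$. So assume $m>256d$. Then $R(m)/\rho\le m/\rho\le n^2$, and the minimum in (11) is its second term.

For $256d\le m'\le m$, take $t=t_1$ and $r=\lfloor m'/128d\rfloor$. Then $rt\le n$, and
$$\rho\,\mathcal E_\rho\ge c\,m'\sum_{j\ge3:\ N_j\ge m'}p_j.\tag{12}$$

Take $(m_j)$ from Lemma 1.1(c), which is supported on levels $j\ge3$. Split $\sum_j\sqrt{p_jm_j}$ into three parts.

- *Levels with $N_j\le m/d$.* By (10), their $m_j$ sum to at most $2m/d\le m/\sqrt k$. They contribute at most $\sqrt{R(m/\sqrt k)}$, and (11) applies.
- *Levels with $m/d<N_j\le m$.* By (10), there are $O(1)$ of these. Each contributes at most $\sqrt{p_jN_j}$, and (12) applies with $m'=N_j$.
- *Levels with $N_j>m$.* They contribute at most $(m\sum_{N_j>m}p_j)^{1/2}$, the sum being over $j\ge3$. Now (12) applies with $m'=m$.

Each part is $O(\sqrt{\rho\mathcal E_\rho})$. Hence $R(m)=O(\rho\mathcal E_\rho)$. □

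### 3.4 The Leading Constant and Absolute Error

**Theorem 3.5.** *Let neighbors differ by the insertion of a row. Along any sequence of parameters with $k\to\infty$, $k\le d^{0.99}$, $\rho\le1$ and $n\sqrt{\rho/d}\to\infty$, formula (2) holds.*

*Proof.* Put $m=n\sqrt{\rho d}$ and $T_*=\sum_{j:N_j>m}p_j$, which is the probability in (2). Since $\max_jp_j\to0$, adding or removing boundedly many levels changes this sum by $o(1)$.

For the lower bound, fix $\eta$ and $\kappa<\ln2$. Take $t=\lfloor\sqrt{\kappa d/\rho}\rfloor$ and $r=\lfloor n/t\rfloor$. Then $rt^2=(1-o(1))\,n\sqrt{\kappa d/\rho}$ and $rd=\Theta_\kappa(m)$. By (10), the sum in Proposition 3.3 is $T_*+o(1)$. Now let $\eta\to0$ and $\kappa\to\ln2$.

For the upper bound, apply Lemma A.1 with $\mathcal J=\{j:N_j\le m/d\}$. By Cauchy–Schwarz and (10), $A^2\le2m/d$ and $T=T_*+o(1)$. Spend $\rho/\sqrt d$ on the levels in $\mathcal J$. Their error is at most $m/(\rho\sqrt d)=o(n\sqrt{d/\rho})$. Spend the rest on the other levels, whose error is at most $(1+o(1))\,nT\sqrt{d\ln2/\rho}$. □

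**Corollary 3.6.** *Let $d$ exceed an absolute constant, $k\le d^{0.99}$, $\rho\le1$, and*
$$256\cdot2^kd\le n\sqrt{\rho d}\le\binom d{\lceil k/2\rceil}.$$
*The optimal expected $\ell_1$ error under $\rho$-zCDP, averaged over the tables, is $\Theta\big((2^kn\sqrt{d/\rho})^{1/2}\big)$.*

*Proof.* The upper bound follows from Theorem 3.4 and Cauchy–Schwarz.

For the lower bound, use the database behind (12) with $m'=n\sqrt{\rho d}$. The hypotheses imply $k\ge3$ and $r\ge2^k$, and the sum in (12) is at least $1/8$. Put $v=t^2r2^{-k}$. Each cell count is distributed as $t\cdot\mathrm{Bin}(r,2^{-k})$, so its fourth central moment is at most $4v^2$.

Let $X$ be the count in a uniformly random cell minus its conditional mean given the output. Then $\mathbb EX^4\le64v^2$, and Proposition 3.3 gives $\mathbb EX^2\ge cv$. Hölder's inequality yields $\mathbb E|X|\ge c'\sqrt v$. By Jensen's inequality, every estimate has mean absolute error at least $\frac12\mathbb E|X|$. Multiplying by $2^k$ gives the claim. □

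## References

[1] B. Barak, K. Chaudhuri, C. Dwork, S. Kale, F. McSherry, K. Talwar. Privacy, accuracy, and consistency too. *PODS*, 2007.

[2] J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. *SODA*, 2019.

[3] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.

[4] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

[5] D. Donoho, I. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields*, 1994.

[6] C. Dwork, A. Nikolov, K. Talwar. Efficient algorithms for privately releasing marginals via convex relaxations. *Discrete & Computational Geometry*, 2015.

[7] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.

[8] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

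[9] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

[10] S. Kasiviswanathan, M. Rudelson, A. Smith, J. Ullman. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. *STOC*, 2010.

[11] A. Korolova, K. Kenthapadi, N. Mishra, A. Ntoulas. Releasing search queries and clicks privately. *WWW*, 2009.

[12] C. Lebeda, A. Nikolov, H. Tang. Weighted Fourier factorizations: optimal Gaussian noise for differentially private marginal and product queries. Preprint, 2025.

[13] X. Lyu, K. Talwar. Fingerprinting codes meet geometry. *STOC*, 2025.

[14] A. Nikolov. An improved private mechanism for small databases. *ICALP*, 2015.

[15] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.

[16] J. Niles-Weed, I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. *NeurIPS*, 2020.

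[17] K. Nissim, U. Stemmer. Clustering algorithms for the centralized and local models. *ALT*, 2018.

[18] T. Steinke, J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 2016.

[19] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. *FOCS*, 2017.

[20] Y. Xiao, G. He, D. Zhang, D. Kifer. An optimal and scalable matrix mechanism for noisy marginals under convex loss functions. *NeurIPS*, 2023.

[21] M. Bun, J. Nelson, U. Stemmer. Heavy hitters and the structure of local privacy. *PODS*, 2018.

## A Upper Bounds from Gaussian Noise and Projection

We record the mechanisms of [15, 14], keeping the constants needed for Theorem 3.5.

**Lemma A.1.** *Let $\mathcal J$ be any set of levels, and define $A$ and $T$ as in Lemma 1.1(d).*

(a) *The levels in $\mathcal J$ can be released under $\rho$-zCDP with error $A^2/2\rho$.*

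(b) *If all rows lie in a public set $U$, the other levels can be released under $\rho$-zCDP with error at most $nT\sqrt{\ln(|U|+1)/\rho}$.*

*Proof.* For (a), add Gaussian noise of variance $A\sqrt{\lambda_{|S|}}/2\rho$ to coordinate $S$. Since $\sum_{|S|\in\mathcal J}\sqrt{\lambda_{|S|}}=A$, the privacy parameter is $\rho$ and the error is $A^2/2\rho$.

For (b), restrict $\phi$ and $F$ to the remaining levels, so that $\|\phi(x)\|^2=T$. Add Gaussian noise $\Xi$ of variance $T/2\rho$ per coordinate. Let $\hat F$ be the point of $n\cdot\mathrm{conv}(\{0\}\cup\phi(U))$ nearest to $F+\Xi$. This convex set contains $F$, so
$$\|\hat F-F\|^2\le\langle\Xi,\hat F-F\rangle.$$
The expectation of the right side is at most $n$ times the expected maximum of $|U|+1$ centered Gaussians of variance at most $T^2/2\rho$. That maximum has expectation at most $T\sqrt{\ln(|U|+1)/\rho}$. □

**Proposition A.2.** *Let $n\ge1$ and $1\le k\le d$.*

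(a) *$\mathcal E_\rho\le3\rho^{-1}R(n\sqrt{\rho d})$.*

(b) *For fixed $\epsilon>0$ and $0<\delta<1$, $\mathcal E_{\epsilon,\delta}=O_{\epsilon,\delta}(R(n))$.*

*Proof.* For (a), take $\mathcal J$ from Lemma 1.1(d) with $m=n\sqrt{\rho d}$. Run both parts of Lemma A.1 with parameter $\rho/2$ and $U=\{\pm1\}^d$. The error is at most $(A^2+2mT)/\rho$.

For (b), take $\mathcal J$ for $m=n$. Release its levels by Lemma A.1(a), with $\rho$ small enough to give $(\epsilon,\delta/2)$-privacy. For the other levels, keep each row independently with probability $\delta/2$, and output $2/\delta$ times the sum over the kept rows. This step is $(0,\delta/2)$-private and has error at most $2nT/\delta$. □

## B An Upper Bound from Lists of Heavy Cells

Lemma A.1(b) pays for the size of the universe. We shrink the universe by first publishing the heavy cells of a few random tables. A row with many close neighbors is nearly determined by those cells, and the remaining rows contribute little to $F$.

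**Proposition B.1.** *Let $n\ge1$, $1\le k\le d$, $0<\epsilon\le1$ and $0<\delta\le1/100$. With $\Lambda=\ln(nd/\delta)$,*
$$\mathcal E_{\epsilon,\delta}\le C\Lambda^{5/2}\,\frac{n\sqrt{d/k}}{\epsilon}.$$

*Proof.* Put
$$\Delta=\Big\lceil\frac dk\ln(2n)\Big\rceil,\qquad G=\lceil16\Delta\ln(2dn^3)\rceil,\qquad\epsilon_0=\frac{c\epsilon}{\sqrt{G\Lambda}},\qquad\delta_0=\frac{\delta}{4G}.$$
Note that $G=O(\Lambda^2d/k)$. The algorithm has four steps.

1. Draw sets $I_1,\dots,I_G\subseteq[d]$, including each attribute independently with probability $1/8\Delta$.
2. In the table on each $I_i$, add Laplace noise of scale $1/\epsilon_0$ to every nonempty cell. List the cells whose noisy count exceeds $1+\ln(1/\delta_0)/\epsilon_0$.
3. Let $U$ be the set of $x\in\{\pm1\}^d$ such that the listed cells containing $x$ together specify all but at most $8\Delta$ attributes.
4. Discard the rows outside $U$. Apply Lemma A.1(b) to the rest, with $\mathcal J=\emptyset$ and $\rho=c\epsilon^2/\Lambda$.

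**Privacy.** Each list is a thresholded histogram as in [11], and is $(\epsilon_0,\delta_0)$-private. Indeed, inserting a row either raises one positive count by one, or creates a cell that is listed with probability at most $\delta_0$.

By the composition theorem of [7], the $G$ lists together are private with parameters
$$\Big(\epsilon_0\sqrt{2G\ln(4/\delta)}+G\epsilon_0(e^{\epsilon_0}-1),\ \ G\delta_0+\delta/4\Big).$$
For small $c$ these are at most $(\epsilon/2,\delta/2)$. For each fixed $U$, step 4 is also $(\epsilon/2,\delta/2)$-private.

**Error on the kept rows.** Each list has at most $n$ cells. A point of $U$ is determined by choosing one cell or none from each list, and then at most $8\Delta$ further signs. Thus $|U|\le(n+1)^G2^{8\Delta}$. By Lemma A.1(b), the error on the kept rows is $O(n\Lambda\sqrt G/\epsilon)$.

**Error from the discarded rows.** Put $\tau=C\Lambda/\epsilon_0$. Except with probability $n^{-2}$, every cell of these tables with at least $\tau$ rows is listed.

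Call a row $x$ *crowded* if the multiset $\mathcal N$ of rows within Hamming distance $\Delta$ of $x$ has at least $2\tau$ members. Call an attribute $l$ *settled* for $x$ if at most one eighth of $\mathcal N$ disagrees with $x$ at $l$. At most $8\Delta$ attributes are unsettled.

Fix a crowded $x$ and a settled $l$, and condition on $l\in I_i$. The expected fraction of $\mathcal N$ that disagrees with $x$ somewhere on $I_i$ is at most $1/8+\Delta/8\Delta=1/4$. By Markov's inequality, with probability at least $1/2$ the cell of $x$ contains at least $\tau$ rows.

So each table, independently, has probability at least $1/16\Delta$ of including $l$ and placing $x$ in a cell with at least $\tau$ rows. The probability that no table does so is at most $1/(2dn^3)$. Take a union bound over $x$ and $l$. Except with probability $2n^{-2}$ in total, every crowded row lies in $U$.

On that event, each discarded row has fewer than $2\tau$ rows within distance $\Delta$. By (4), its inner product with any more distant row is at most $1/n$. Hence
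$$\Big\|\sum_{x\text{ discarded}}\phi(x)\Big\|^2\le n(2\tau+1).$$
The exceptional event adds at most $2$ to the expectation of this quantity.

The total error is at most twice the sum of the two parts. It is therefore $O(n\tau)=O(\Lambda^{5/2}n\sqrt{d/k}/\epsilon)$. □
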